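# An integral test for the weighted multivariate empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent uniform random vectors on $[0,1]^d$ we give a series that decides whether the empirical process, restricted to rectangles $[0,t]$ of volume at least $a_n$, crosses a given boundary infinitely often. The boundary is a function of $n$ and the volume. It and $a_n\le\frac14$ are subject to monotonicity conditions, with one further condition near zero if $a_n=0$. For power weights and $a_n=cn^{-1}\log\log n$, this sharpens the law of the iterated logarithm of Einmahl (1987) to an upper–lower class test and gives its iterated-logarithm corrections of every order. For $a_n=c/n$ we find the almost sure upper envelope, including its additive constant.

*Keywords:* integral tests, laws of the iterated logarithm, upper and lower classes, weighted empirical processes.

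## 1. Introduction and main results

Fix $d\in\mathbb N$, and let $F_n$ be the empirical distribution function of the first $n$ of the independent uniform random vectors $X_1,X_2,\dots$ in $[0,1]^d$. Put $|t|=t_1\cdots t_d$ and, for $\nu\in[0,\frac12]$,
$$S_n(t)=n(F_n(t)-|t|),\qquad U_{n,\nu}(t)=n^{\nu}(F_n(t)-|t|).$$
We study
$$T_n=\sup_{a_n\le|t|\le1}\frac{|U_{n,\nu}(t)|}{|t|^{1-\nu}}=\sup_{a_n\le|t|\le1}\frac{|S_n(t)|}{(n|t|)^{1-\nu}}.\tag{1.1}$$
Write $L_1=\log n$, $L_{j+1}=\log L_j$ and $h(x)=x\log x-x+1$. For $c>0$ let $\beta>1$ solve $h(\beta)=d/c$, and set
$$A_1=c^\nu(\beta-1),\qquad A_2=(2(d+1))^{1/2}\,1_{\{1/2\}}(\nu).$$
Einmahl (1987) proved that, for $a_n=cL_2/n$,
$$\limsup_{n\to\infty}T_n/L_2^{\nu}=\max(A_1,A_2)\quad\text{a.s.}\tag{1.2}$$
The case $\nu=\frac12$ goes back to Csáki (1977) for $d=1$ and to Alexander (1987) for general $d$. The case $\nu=0$, $d=1$ is due to Wellner (1978). Orders of growth or first-order constants for other ranges and index classes are in Alexander (1987), Einmahl and Mason (1988) and Giné and Koltchinskii (2006).

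Series criteria are known in several neighbouring problems. Chung (1949) and Adler and Brown (1986) treat the unweighted process. Einmahl and Mason (1985) treat (1.1) with $a_n=0$, where a single observation produces the large values. Deheuvels (1986) treats one order statistic of rank $O(L_2)$ for $d=1$. Orey and Pruitt (1973) and Chan and Lai (2006) treat the Brownian sheet and asymptotically Gaussian multi-indexed sums. The constant $A_1$, however, comes from Poisson large deviations in rectangles of many shapes. To our knowledge neither a test nor a second-order term has been given for (1.2), beyond what results on order statistics yield for $d=1$, $\nu=0$.

We prove one test that covers the Poisson range, the Gaussian range and the passage between them. Let $D=\{(n,u):n\ge n_0,\ a_n\le u\le1,\ u>0\}$ and let $y:D\to(0,\infty)$ be a boundary. All conditions and series below refer to $n\ge n_0$, with $n_0$ arbitrary. We assume:

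**(A)** $0\le a_n\le\frac14$, $a_n$ is nonincreasing, and $k_n=na_n$ is nondecreasing.

**(B)** $y$ is nondecreasing in each variable. If $a_n>0$, then $y(n,a_n)$ is nondecreasing as well.

**(C)** For some $\delta\in(0,1]$, $y(n,u)>nu$ whenever $(n,u)\in D$ and $nu<\delta$.

Under (A), condition (C) is automatic unless $a_n\equiv0$. With $B_{n,u}$ binomial $(n,u)$, define
$$p(n,u)=P\big(|B_{n,u}-nu|\ge y(n,u)\big),\qquad \rho(n,u)=1+\frac{y(n,u)^2}{nu+y(n,u)},$$
$$g(n,u)=(\log 1/u)^{d-1}\rho(n,u)^d\,p(n,u),\qquad g(n,0)=0.$$

**Theorem.** *Let $d\in\mathbb N$ and assume* (A)–(C). *Then*
$$P\big(|S_n(t)|\ge y(n,|t|)\text{ for some }t\text{ with }(n,|t|)\in D,\ \text{i.o.}\big)$$
*equals $0$ or $1$ according as*
$$I=\sum_n\frac1n\Big\{g(n,a_n)+\int_{a_n}^1\rho(n,u)\,g(n,u)\,\frac{du}u\Big\}\tag{1.3}$$
*is finite or infinite.*

For the statistic (1.1) the integral can be evaluated. Let $E_n(x)$ be the event that $|U_{n,\nu}(t)|\ge x|t|^{1-\nu}$ for some $t$ with $|t|\ge a_n$, so that $\{T_n>x\}\subset E_n(x)\subset\{T_n\ge x\}$. Let $\Pi_m$ be Poisson with mean $m$.

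**Corollary 1.1.** *Let $\nu\in[0,\frac12]$. Assume* (A), *with $0<a_n=O(n^{-\gamma})$ for some $\gamma>0$, and let $\lambda_n=x_nk_n^{1/2-\nu}$ be positive and nondecreasing. Put $y_n=x_nk_n^{1-\nu}$, $\rho_n=1+y_n^2/(k_n+y_n)$ and*
$$J_1=\sum_n\frac{L_1^{d-1}}n\,\rho_n^d\,P(\Pi_{k_n}\ge k_n+y_n),\qquad J_2=\sum_n\frac{L_1^d}{n}\,x_n^{2d+1}e^{-x_n^2/2}.$$
*Let $J=J_1$ if $\nu<\frac12$, and $J=J_1+J_2$ if $\nu=\frac12$. Then $P(E_n(x_n)\text{ i.o.})$ is $0$ or $1$ according as $J$ is finite or infinite.*

The next corollary refines (1.2).

**Corollary 1.2.** *Let $\nu\in[0,\frac12]$ and $a_n=cL_2/n$, $c>0$. Define*
$$(A,b,\kappa)=\begin{cases}(A_1,\ d+\tfrac12,\ c^{1-\nu}\log\beta)&\text{if }A_1\ge A_2,\\ (A_2,\ d+\tfrac32,\ A_2)&\text{if }A_1<A_2.\end{cases}$$
*For an integer $\ell\ge4$ and $\varepsilon\in\mathbb R$ let*
$$x_n=L_2^\nu\Big(A+\frac{\Delta_n}{\kappa L_2}\Big),\qquad\Delta_n=bL_3+\sum_{j=4}^{\ell}L_j+\varepsilon L_\ell.$$
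*Then $P(E_n(x_n)\text{ i.o.})$ is $0$ if $\varepsilon>0$ and $1$ if $\varepsilon\le0$. In particular,*
$$\limsup_{n\to\infty}\frac{L_2}{L_3}\Big(\frac{T_n}{L_2^\nu}-A\Big)=\frac b\kappa\quad a.s.\tag{1.4}$$

For $a_n=o(L_2/n)$ the limsup in (1.2) is infinite. Corollary 1.1 still applies under (A), as the following case illustrates.

**Corollary 1.3.** *Let $\nu\in[0,\frac12]$ and $a_n=c/n$, $c>0$. Let $\varphi_n\to\infty$ solve $\Gamma(\varphi_n+1)=c^{\varphi_n}(\log n)^d$. Then*
$$\limsup_{n\to\infty}\,(c^{1-\nu}T_n-\varphi_n)=d+1-c\quad a.s.\tag{1.5}$$

**Remarks.** The three corollaries also hold without the absolute value signs around $U_{n,\nu}$. If $A_1=A_2$, then (1.2) does not tell whether the Poisson or the Gaussian range prevails. Corollary 1.2 shows that the Poisson range does. The monotonicity assumptions of the Theorem are needed only when $I<\infty$.

## 2. Inequalities

This section contains four inequalities. The first three serve the case $I<\infty$, and the last serves the case $I=\infty$.

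We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ if this holds in both directions. Constants may depend on $d$ and on parameters declared fixed. Throughout the section $B=B_{n,u}$, $m=nu$, $y>0$ and $\rho=1+y^2/(m+y)$. Bernstein's inequality gives
$$P(|B-m|\ge y)\le2e^{-(\rho-1)/2},\tag{2.1}$$
and the same bound holds for $\Pi_m$. For $m+y\le3n/4$ put
$$H=\int_0^y\frac{y-v}{m+v}\,dv=mh(1+y/m),\qquad K=H+\int_0^y\frac{y-v}{n-m-v}\,dv.\tag{2.2}$$
These are the Chernoff exponents of $\Pi_m$ and $B$ at $m+y$. They satisfy
$$(\rho-1)/2\le H\le K\le H+2y^2/n.$$

If $y\lesssim m$, then $K\lesssim\rho$. Suppose moreover that $\rho$ is large and that $m$ and $y$ are multiplied by factors $1+O(1/\rho)$. Substituting $v=yv'$ in (2.2) shows that $K$ is multiplied by such a factor too, so it changes by $O(1)$. We call this the *stability of $K$*.

Estimates like (a) below are classical; see Bahadur (1960). The comparison of truncated second moments in the proof of (b) is taken from Bentkus (2004).

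**Inequality 2.1.** *Let $u\le\frac12$ and $m+y+1\le3n/4$.*

(a) *We have $P(B-m\ge y)\lesssim\rho^{-1/2}e^{-K}$, with $\asymp$ if $m+y$ is an integer. For all $m,y>0$ the same holds for $\Pi_m$, with $H$ in place of $K$.*

(b) *If $1+y\le Mm$ with $M$ fixed, then*
$$P(B-m\ge y)\asymp P(|B-m|\ge y)\asymp\rho^{-1/2}e^{-K},$$
$$E(|B-m|-y)_+^2\lesssim(m/y)^2\rho^{-1/2}e^{-K}.$$

**Proof.** Suppose first that $r=m+y\le 3n/4$ is an integer, and let $b_j=P(B=j)$. Stirling's formula gives $b_r\asymp r^{-1/2}e^{-K}$. For $r\le j\le n$,
$$1-\frac{2(j+1-m)}r\le\frac{b_{j+1}}{b_j}=\frac{(n-j)u}{(j+1)(1-u)}\le\frac mr.\tag{2.3}$$
Together with Chernoff's bound this yields
$$P(B\ge r)\le\min(e^{-K},b_rr/y)\lesssim\rho^{-1/2}e^{-K}.$$
Put $w=(r/\rho)^{1/2}$. Since $w^2\le r$ and $wy\le r$, (2.3) gives $b_j\ge b_r/2$ for $r\le j\le r+w/5$. Hence $P(B\ge r)\gtrsim wb_r\asymp\rho^{-1/2}e^{-K}$.

In general, round $m+y$ up to $r=\lceil m+y\rceil$. This increases $\rho$ by at most $1$. It also increases $K$, and under the condition of (b) the increase is at most $M+3$. This proves (a) and the one-sided estimate in (b). The Poisson statement follows by letting $n\to\infty$.

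By (2.3), given $B\ge r$, the overshoot $B-r$ is stochastically smaller than a geometric variable with ratio $m/r$. Therefore
$$E(B-m-y)_+^2\le2(1+m/y)^2P(B-m\ge y).$$

For the lower tail, let $\xi$ be a centred Bernoulli$(u)$ variable and $f(x)=(x-x_0)_+^2$, $x_0\in\mathbb R$. Let $Q$ be the quadratic that is tangent to $f$ at $-u$ and equals $f$ at $1-u$. The convex function $(f-Q)'$ vanishes at $-u$ and at a point of $(-u,1-u)$. It follows that $f\le Q$ on $(-\infty,1-u]$. As $-\xi\le1-u$,
$$Ef(-\xi)\le EQ(-\xi)=EQ(\xi)=Ef(\xi).$$
Changing the signs of the summands one at a time gives $E(m-B-y)_+^2\le E(B-m-y)_+^2$. This proves the moment bound.

Finally, with $\sigma=y/\rho$,
$$P(|B-m|\ge y)\le\sigma^{-2}E(|B-m|-y+\sigma)_+^2 .$$
For large $\rho$ we have $\sigma\asymp m/y$, so the right side is $\lesssim\rho^{-1/2}e^{-K}$ by the stability of $K$. For bounded $\rho$ the required bound holds because $\rho^{-1/2}e^{-K}\gtrsim1$. $\square$

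Next let $R_n(t)=F_n(t)/|t|$, and order $[0,1]^d$ coordinatewise. We combine the familiar reverse martingale property of this ratio with Cairoli's (1970) iteration of Doob's inequality.

**Inequality 2.2.** *For convex $\phi:\mathbb R\to[0,\infty)$ and $s\in(0,1]^d$,*
$$E\sup_{n'\ge n,\ t\ge s}\phi(R_{n'}(t))^2\le4^{d+1}E\phi(R_n(s))^2.$$

**Proof.** Consider the $\sigma$-fields generated by all $X_{i1}\vee t_1$ and all $X_{ij}$, $j\ge2$. They decrease in $t_1$, and $t_1\mapsto R_{n'}(t)$ is a reverse martingale with respect to them for every $n',t_2,\dots,t_d$. So a maximum of $\phi(R_{n'}(t))$ over these other indices is a reverse submartingale in $t_1$. Doob's $L^2$ inequality replaces $t_1$ by $s_1$ at the cost of a factor $4$. Repeat this for $t_2,\dots,t_d$, and then for the reverse martingale $n'\mapsto R_{n'}(s)$. This proves the bound on finite grids. Monotone convergence and right continuity give the general case. $\square$

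The next inequality bounds the probability of a crossing in a thin layer. We use the logarithmic partition of Ruymgaart and Wellner (1982) and Einmahl (1987), but with mesh $1/\rho$. Put
$$y^*(n,u)=m^{1/2}L_1+L_1^2,$$
and note that $y\le y^*(n,u)$ implies $\rho\le5L_1^2$ for $n\ge 3$.

**Inequality 2.3.** *Fix $\alpha\in(0,1)$ and $\delta\in(0,1]$. Let $G(n,u,y)$ be the event that there are $n'$ and $t$ with*
$$n\le n'\le ne^{30/\rho},\qquad m\le n'|t|\le me^{30/\rho},$$
*such that either $S_{n'}(t)\ge y$, or both $S_{n'}(t)\le-y$ and $n'|t|\ge\delta$. For all large $n$, uniformly in $0<u\le\alpha$ and $0<y\le y^*(n,u)$,*
$$P(G(n,u,y))\lesssim(\rho\log1/u)^{d-1}P(|B-m|\ge y).$$

**Proof.** The relevant $t$ satisfy $|\log(|t|/u)|\le30/\rho$. In the coordinates $-\log t_j$ they are covered by $\lesssim(\rho\log1/u)^{d-1}$ cubes of the grid with mesh $1/\rho$. Each cube corresponds to a rectangle $[s,\bar s]$ with $|s|$ and $|\bar s|$ of the form $ue^{O(1/\rho)}$. It suffices to bound the contribution of one rectangle by a multiple of $P(|B-m|\ge y)$.

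*Case 1: $y>e^{30}m$ or $m<\delta e^{-30}$.* The second alternative in the definition of $G$ is then impossible. Let $r=\lceil m+y\rceil$. If $y\ge m$, then $r\le4\rho$, and otherwise $r=1$. In both cases $r\le4\rho\le n/2$.

Put $\bar n=\lfloor ne^{30/\rho}\rfloor$ and $\bar u=\max(u,|\bar s|)$. A crossing in the rectangle forces $\bar nF_{\bar n}(\bar s)\ge r$, which has probability at most $P(B_{\bar n,\bar u}\ge r)$.

We can obtain $B$ from $B_{\bar n,\bar u}$ by deleting the trials after the $n$-th and keeping each remaining success with probability $u/\bar u$. Given at least $r$ successes, choose $r$ of them at random. Their indices form a uniform $r$-subset of $\{1,\dots,\bar n\}$. Hence
$$P(B\ge r)\ge P(B_{\bar n,\bar u}\ge r)\prod_{i=0}^{r-1}\frac{(n-i)u}{(\bar n-i)\bar u}.$$
Each factor is $e^{-O(1/\rho)}$, so the product is bounded below.

*Case 2: $y\le e^{30}m$ and $m\ge\delta e^{-30}$.* Replacing $u$ by $\min(u,1-u)$ leaves the law of $|B-m|$ unchanged and alters $m$ and $\rho$ by bounded factors. Thus Inequality 2.1(b) applies. If $\rho$ is bounded, it gives $P(|B-m|\ge y)\gtrsim1$ and we are done.

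Let $\rho$ be large, and put $\sigma=y/\rho$ and $y_1=ye^{-30/\rho}|s|/u$. A crossing in the rectangle forces $n|s|\,|R_{n'}(t)-1|\ge y_1$. Apply Inequality 2.2 with $\phi(x)=(n|s|\,|x-1|-y_1+\sigma)_+$. The probability of a crossing is at most
$$4^{d+1}\sigma^{-2}E\big(|S_n(s)|-y_1+\sigma\big)_+^2 .$$
Here $\sigma\asymp m/y$ and $y_1-\sigma=y(1+O(1/\rho))$. Also
$$\min(|s|,1-|s|)=\min(u,1-u)(1+O(1/\rho)).$$
Inequality 2.1(b) and the stability of $K$ complete the proof. $\square$

For $0<u<1$ write $B$ as a sum of $n$ independent indicators, and let $\xi_1,\dots,\xi_n$ be their standardized versions. The Krawtchouk polynomials
$$e_j=\binom nj^{-1/2}\sum_{i_1<\dots<i_j}\xi_{i_1}\cdots\xi_{i_j},\qquad0\le j\le n,\tag{2.4}$$
form an orthonormal basis for the functions of $B$. The last inequality says that a tail event has little weight on degrees much smaller than $\rho$.

**Inequality 2.4.** *Let $0<u<1$. Let $C$ be either $\{B-m\ge y\}$ or $\{B-m\le-y\}$, and write $1_C=\sum_jf_je_j$. For fixed $q\in\mathbb N$,*
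$$\sum_{j=1}^nf_j^2j^{-q}\lesssim\rho^{-q}P(C).$$

**Proof.** Resample each indicator independently with probability $\varepsilon$. Let $B'$ be the new sum and $C'$ the corresponding event. Then
$$P(C\cap C')=\sum_jf_j^2(1-\varepsilon)^j.$$
With $v=nu(1-u)$, we claim that
$$P(C\cap C')\le2P(C)\exp\Big(-\frac{\varepsilon y^2}{4(v+y)}\Big).\tag{2.5}$$
By the symmetry $u\leftrightarrow1-u$ we may take $C=\{B\ge r\}$, with $r=\lceil m+y\rceil\le n$. Put $a=r(1-u)$ and $b=(n-r)u$. Since $a-b=r-m\ge y$ and $a\le v+r-m$,
$$(\sqrt a-\sqrt b)^2\ge\frac{(a-b)^2}{4a}\ge\frac{y^2}{4(v+y)}.$$
If $r=n$, then $P(C'\mid C)=(1-\varepsilon(1-u))^n\le e^{-\varepsilon a}$, and (2.5) follows. Otherwise take $e^\theta=(a/b)^{1/2}$. On $C$,
$$\begin{aligned}P(B'\ge r\mid B)&\le\exp\big\{\theta(B-r)+\varepsilon B(1-u)(e^{-\theta}-1)+\varepsilon(n-B)u(e^\theta-1)\big\}\\&\le\exp\big\{\theta(B-r)-\varepsilon(\sqrt a-\sqrt b)^2\big\}.\end{aligned}$$
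For $j\ge r$ we have $P(B=j+1)\le(b/a)P(B=j)=e^{-2\theta}P(B=j)$. Comparison with a geometric variable gives
$$E(e^{\theta(B-r)}\mid C)\le\frac{1-e^{-2\theta}}{1-e^{-\theta}}\le2,$$
which proves (2.5).

Now $y^2/(v+y)\ge\rho-1$, and $j^{-q}\lesssim\int_0^1\varepsilon^{q-1}(1-\varepsilon)^j\,d\varepsilon$ for $j\ge1$. Hence
$$\sum_{j\ge1}f_j^2j^{-q}\lesssim P(C)\int_0^1\varepsilon^{q-1}e^{-\varepsilon(\rho-1)/4}\,d\varepsilon\lesssim\rho^{-q}P(C).\qquad\square$$

## 3. Proofs of the main results

All measures are taken complete. The crossing events, being projections of Borel sets, are then measurable.

**Proof of the Theorem.** *The case $I<\infty$.* For the boundary $y^*$ we have $L_1^2/2\le\rho-1\le4L_1^2$. By (2.1), and because $p\le nu$ when $nu<1$, this boundary has $p\le2(nu)^{1/2}e^{-L_1^2/8}$. So its series (1.3) converges. The boundary $\min(y,y^*)$ therefore has a convergent series too, and it satisfies (B) and (C). We may thus assume $y\le y^*$, and we take $n_0$ large. Define $\alpha$ by $\alpha^d=0.999$.

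We begin with the range $|t|\le\alpha$. On $D\cap\{u\le\alpha\}$ define a measure $\mu$ by
$$\int f\,d\mu=\sum_n\frac1n\Big\{(\rho f)(n,a_n)+\int_{a_n}^\alpha(\rho^2f)(n,u)\frac{du}u\Big\},$$
omitting the first term if $a_n=0$. For $z=(n,u)$ write $G(z)=G(n,u,y(z))$. Inequality 2.3 gives $\int P(G(z))\,d\mu\lesssim I$, so
$$\int1_{G(z)}\,d\mu(z)<\infty\quad\text{a.s.}\tag{3.1}$$
We shall show that a crossing at time $n\ge e^2n_0$ makes $G(z')$ occur on a set of points $z'=(n',u')$ that has $\mu$-measure at least $\frac18$ and on which $n'\ge ne^{-2}$. By (3.1), this can happen for only finitely many $n$.

For $z=(n,u)$ and $\rho=\rho(z)$ let
$$V(z)=\big\{(n',\max(v,a_{n'})):\ ne^{-1/\rho}\le n'\le n,\ ue^{-1/\rho}\le v\le u\big\}.$$
Every $z'=(n',u')\in V(z)$ satisfies $u'\le\alpha$ and
$$nu\,e^{-2/\rho}\le n'u'\le nu,\qquad y(z')\le y(z),\qquad\rho(z')\le e^2\rho(z).\tag{3.2}$$
The first two statements are clear if $u'=v$. If $u'=a_{n'}$, use $k_{n'}\le k_n\le nu$ and $y(n',a_{n'})\le y(n,a_n)\le y(z)$. The third statement follows from the first two.

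Call $z$ *regular* if $\rho(z')\ge\rho(z)/2$ throughout $V(z)$. For each $n'$ involved, the section of $V(z)$ contains either the point $a_{n'}$ or an interval of logarithmic length $1/\rho$. So for regular $z$,
$$\mu(V(z))\ge\frac\rho4\sum_{ne^{-1/\rho}\le n'\le n}\frac1{n'}\ge\frac\rho4(1-e^{-1/\rho})\ge\frac18 .$$

Suppose now that $|S_n(t)|\ge y(z_0)$, where $z_0=(n,|t|)$. As long as $z_i$ is not regular, choose $z_{i+1}\in V(z_i)$ with $\rho(z_{i+1})<\rho(z_i)/2$. Since $\rho\ge1$, this ends at a regular point $z_*$, and
$$\sum_i1/\rho(z_i)\le2/\rho(z_*),$$
where the sum includes $z_*$. By (3.2), every $z'=(n',u')\in V(z_*)$ has $y(z')\le y(z_0)$ and
$$n'\le n\le n'e^{2/\rho(z_*)},\qquad n'u'\le n|t|\le n'u'e^{4/\rho(z_*)},\qquad\frac4{\rho(z_*)}\le\frac{30}{\rho(z')}.$$
If $S_n(t)$ is negative, then $y(z_0)\le n|t|$, so $n|t|\ge\delta$ by (C). Thus $G(z')$ occurs for all $z'\in V(z_*)$, as required.

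It remains to treat $|t|>\alpha$. Let $N$ run through the large powers of $2$, and put $Y_N=y(N,\frac12)=o(N)$. For $N/2\le n<N$ and $\frac14\le u\le\frac12$ we have $y(n,u)\le Y_N$. Inequality 2.1(b), with $K\le4Y_N^2/n$ and $\rho-1\le4Y_N^2/n$, gives $p(n,u)\gtrsim e^{-12Y_N^2/N}$. Consequently
$$\sum_Ne^{-12Y_N^2/N}\lesssim I<\infty.\tag{3.3}$$

Let $s=(\alpha,\dots,\alpha)$. A crossing with $N\le n<2N$ and $|t|>\alpha$ implies $t\ge s$ and $|R_n(t)-1|\ge Y_N/(2N)$. Apply Inequality 2.2 with $\phi(x)=\exp(\theta N|s|\,|x-1|/2)$, where $0<\theta\le1$. The probability of such a crossing is
$$\lesssim e^{-\theta Y_N/4}Ee^{\theta|S_N(s)|}\le2\exp(-\theta Y_N/4+\theta^2N/1000).$$
For $\theta=125Y_N/N$ this is at most $2e^{-15Y_N^2/N}$. Now (3.3) and the Borel–Cantelli lemma finish this case.

*The case $I=\infty$.* We bound the variance of a weighted occupation integral by an orthogonal expansion. Schramm and Steif (2010) use the Fourier–Walsh expansion in a similar way for dynamical percolation.

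Put $w_j=-\log t_j$. We consider two measures $\Lambda$ on pairs $(n,t)$, each giving weight $1/n$ to the index $n$:

* $dw_1\cdots dw_d$ on $\{a_n\le|t|<1,\ |t|>0\}$, for which we set $q=d+1$;
* if $a_n>0$, $dw_1\cdots dw_{d-1}$ on $\{|t|=a_n\}$ (a unit mass if $d=1$), for which we set $q=d$.

The image of $dw_1\cdots dw_d$ under $t\mapsto|t|$ has density $(\log1/u)^{d-1}/((d-1)!\,u)$. The surface $|t|=a_n$ has measure $(\log1/a_n)^{d-1}/(d-1)!$. Hence, for one of the two measures and one choice of sign, the events $C_{n,t}=\{\pm S_n(t)\ge y(n,|t|)\}$ satisfy
$$\int\rho^qP(C_{n,t})\,d\Lambda=\infty,\qquad\rho=\rho(n,|t|).$$
Each single $n$ contributes a finite amount. Indeed, $p>0$ implies $\rho\le n+1$, and (C) gives $p\le nu$ for $nu<\delta$.

Fix $N_0$ and let
$$Z_N=\int_{N_0\le n\le N,\ |t|\ge1/N}\rho^q1_{C_{n,t}}\,d\Lambda .$$
Then $EZ_N\to\infty$. We claim that
$$\operatorname{Var}Z_N\lesssim EZ_N.\tag{3.4}$$
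Given this, Chebyshev's inequality yields $P(Z_N=0)\to0$. So almost surely there is a crossing of the chosen sign at some $n\ge N_0$. As $N_0$ is arbitrary, the Theorem follows.

To prove (3.4), expand $1_{C_{n,t}}=\sum_jf_j(n,t)e_j(n,t)$ as in (2.4), using the indicators $1\{X_i\le t\}$. Set $f_j(n,t)=0$ for $j>n$. Since $|t\wedge t'|\,|t\vee t'|=|t|\,|t'|$, the correlation of $1\{X_1\le t\}$ and $1\{X_1\le t'\}$ is
$$\zeta=\frac{|t\wedge t'|}{(|t||t'|)^{1/2}}\cdot\frac{1-|t\vee t'|}{((1-|t|)(1-|t'|))^{1/2}}\in\big[0,e^{-\|w-w'\|_1/2}\big].$$
Terms of different degrees are orthogonal. For $j\le n\le n'$,
$$0\le E\,e_j(n,t)e_j(n',t')=\binom nj^{1/2}\binom{n'}j^{-1/2}\zeta^j\le\chi^j,$$
where
$$\chi=\exp\big(-\tfrac12|\log(n/n')|-\tfrac12\|w-w'\|_1\big).$$
For $1\le j\le n$, comparison with an integral gives
$$\sum_{n'}\frac1{n'}e^{-j|\log(n/n')|/2}\le\frac4j+\frac1n\le\frac5j .$$
Each of the $q-1$ integrations over a coordinate $w_i'$ contributes at most $4/j$. Therefore $\int\chi^j\,d\Lambda(n',t')\lesssim j^{-q}$.

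Using $2|xx'|\le x^2+x'^2$, the symmetry of $\chi$, and then Inequality 2.4, we obtain
$$\operatorname{Var}Z_N\lesssim\int\rho^{2q}\sum_{j=1}^nf_j(n,t)^2j^{-q}\,d\Lambda\lesssim\int\rho^qP(C_{n,t})\,d\Lambda=EZ_N,$$
where the integrals are over the range defining $Z_N$. $\square$

**Proof of Corollary 1.1.** Take
$$y(n,u)=x_n(nu)^{1-\nu}=\lambda_na_n^{\nu-1/2}n^{1/2}u^{1-\nu}.$$
Then $y(n,a_n)=\lambda_nk_n^{1/2}$, so (B) holds. We must show that $I$ and $J$ converge together. Note that $k_n\gtrsim1$, $\lambda_n\gtrsim1$ and $\log(1/a_n)\asymp L_1$. Also, $\rho(n,u)$ is nondecreasing in $u$ and $\rho-1\gtrsim1$.

By (2.1), the points with $\rho>L_1^2$ contribute a finite amount to $I$ and to $J_1$, and we disregard them. At all other points $y\le y^*$. For a given large $n$, write $k=k_n$ and $\lambda=\lambda_n$. Regard $y$, $\rho$, $H$ and $\pi(m)=P(\Pi_m\ge m+y)$ as functions of $m=nu$. For $u\le\frac12$, Inequality 2.1 gives
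$$p\asymp P(B-m\ge y)\lesssim\pi(m)\lesssim\rho^{-1/2}e^{-H},\qquad p\asymp\pi(m)\ \text{ if }y^2\lesssim n.\tag{3.5}$$
The first relation uses (b) if $y\le m$, and is an equality otherwise. The others use (a) at the level $\lceil m+y\rceil$. In particular, $\sum g(n,a_n)/n$ converges if and only if $J_1$ does. We split the integral in (1.3) into three ranges.

*The range $u\le\frac12$, restricted to $y/m\ge\eta_0=1/(2d+4)$ if $\nu=\frac12$.* Let $r=\lceil k+y_n\rceil$, and let $m_1\ge k$ solve $m_1+y(m_1)=r$. Put $\tau=\log m$. Then $d\log(m+y)/d\tau\ge\frac12$ and $d\rho/d\tau\le2\rho$. Hence
$$\log(m_1/k)\lesssim1/r\lesssim1/\rho_n,$$
and $\rho\asymp\rho_n$ on $[k,m_1]$. On this interval,
$$\pi(m)=\int_0^m\frac{x^{r-1}e^{-x}}{(r-1)!}\,dx\le(m/k)^r\pi(k)\lesssim\pi(k).$$
So $[k,m_1]$ contributes $\lesssim\rho_n^d\pi(k)$ to $\int\rho^{d+1}p\,d\tau$.

For $m\ge m_1$ put $\eta=y/m$. The function
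$$\psi(\eta)=h(1+\eta)-\tfrac12\eta\log(1+\eta)=(1+\tfrac12\eta)\log(1+\eta)-\eta\tag{3.6}$$
is positive on $(0,\infty)$, and $\psi(\eta)/\eta\to\infty$ as $\eta\to\infty$. In the present range, therefore,
$$\frac{dH}{d\tau}=(1-2\nu)H+2\nu m\psi(\eta)\gtrsim\rho .$$
It follows that $\rho\lesssim\rho_n+H-H(m_1)$, and the contribution of $m\ge m_1$ is
$$\lesssim\int\rho^{d-1/2}e^{-H}\,dH\lesssim\rho_n^{d-1/2}e^{-H(m_1)}\asymp\rho_n^d\pi(m_1)\lesssim\rho_n^d\pi(k).$$
Thus this range contributes $\lesssim J_1$ to $I$.

*The range $u\le\frac12$, $\eta<\eta_0$, for $\nu=\frac12$.* Here $\lambda=x_n$, $\rho\asymp\lambda^2$ and, by (2.2),
$$\tfrac12\lambda^2(1-\eta/3)\le H\le\tfrac12\lambda^2 .$$
An index $n$ with $\lambda^2>8(d+2)L_2$ contributes $O(n^{-1}L_1^{-2})$, both to this part of $I$ and to $J_2$. Consider the other indices.

For $m\le L_1$ we have $e^{-H}\le L_1^{2/3}e^{-\lambda^2/2}$, and $\tau$ ranges over an interval of length $O(L_2)$. For $m\ge L_1$ we have $H=\lambda^2/2+o(1)$, and $\tau$ ranges over an interval of length $O(L_1)$. Both parts are thus bounded by a multiple of the $n$-th term of $J_2$.

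Conversely, let $\gamma'=\min(\gamma,1)/3$. For $n^{-2\gamma'}\le u\le n^{-\gamma'}$, Inequality 2.1(b) gives $p\asymp\lambda^{-1}e^{-\lambda^2/2}$. These $u$ contribute at least a multiple of the $n$-th term of $J_2$.

*The range $u>\frac12$.* Hoeffding's inequality gives $p\le2e^{-2y^2/n}$, and $\rho\le1+2y^2/n$. Hence
$$\rho^{d+1}p\lesssim e^{-y^2/n}\le\exp\big(-\tfrac12\lambda^2(2a_n)^{2\nu-1}\big).$$
The contribution to $I$ is finite if $\nu<\frac12$, and it is $\lesssim J_2$ if $\nu=\frac12$. This proves the corollary.

If $J=\infty$, the divergence of $I$ takes place where (3.5) holds. The plus sign can then be chosen in the proof of the Theorem, which gives the one-sided version stated in the Remarks. $\square$

**Proof of Corollary 1.2.** Corollary 1.1 applies for large $n$. We have $\rho_n\asymp y_n\asymp k_n\asymp L_2$, so rounding the level changes $H$ by $O(1)$. By Inequality 2.1(a), the $n$-th term of $J_1$ is of order
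$$n^{-1}L_1^{d-1}L_2^{d-1/2}e^{-H_n},\qquad H_n=k_nh(1+x_nk_n^{-\nu}).$$
For $\nu=\frac12$, the $n$-th term of $J_2$ is of order $n^{-1}L_1^dL_2^{d+1/2}e^{-x_n^2/2}$.

If $A_1\ge A_2$, Taylor's formula gives $H_n=dL_2+\Delta_n+o(1)$. If $A_1<A_2$, then $x_n^2/2=(d+1)L_2+\Delta_n+o(1)$. So the terms of $J_1$ in the first case, and of $J_2$ in the second, are of order
$$\big(nL_1L_2\cdots L_{\ell-2}L_{\ell-1}^{1+\varepsilon}\big)^{-1}.$$
These are summable exactly when $\varepsilon>0$.

For $\nu=\frac12$ we must check that the other series converges. If $A_1\ne A_2$, its terms are $O(n^{-1}L_1^{-1-\varepsilon'})$ for some $\varepsilon'>0$. If $A_1=A_2$, then $c(\beta-1)^2=2(d+1)$, and the positivity of (3.6) yields
$$d=ch(\beta)>\frac c2(\beta-1)\log\beta=\frac{(d+1)\log\beta}{\beta-1}.$$
In this case
$$\frac{x_n^2}2=(d+1)L_2+\frac{\beta-1}{\log\beta}\,\Delta_n+o(1).$$
The coefficient of $L_3$ exceeds $(d+\frac12)(d+1)/d>d+\frac32$, so $J_2<\infty$. Finally, (1.4) follows because $L_4=o(L_3)$. $\square$

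**Proof of Corollary 1.3.** For $s\in\mathbb R$ apply Corollary 1.1 with $x_n=c^{\nu-1}(\varphi_n+s-c)$, so that $k_n+y_n=\varphi_n+s$. Since $\varphi_n\sim dL_2/L_3$, the series $J_2$ converges.

Group the terms of $J_1$ by the value $j=\lceil\varphi_n+s\rceil$. Within the $j$-th group,
$$\rho_n^dP(\Pi_c\ge j)\asymp j^dc^j/j!.$$
The group consists of the $n$ with
$$\Gamma(j-s)\,c^{s+1-j}<L_1^d\le\Gamma(j-s+1)\,c^{s-j}.$$
Hence the sum of $n^{-1}L_1^{d-1}$ over the group is of order $j!\,j^{-s}c^{-j}$. So $J_1$ converges if and only if $\sum_jj^{d-s}$ does, that is, if and only if $s>d+1$. This gives (1.5). $\square$
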